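\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\ud}{u_{\mathit{def}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}

\begin{document}
\title{Adversarial Assignment of Homogeneous Tasks:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester who divides identical tasks among workers of unequal skill must hedge if an adversary can later disable $\tau$ of the workers. The main theorem of Hajaj and Vorobeychik (2018) states that their algorithm finds an optimal assignment. Its stated running time is $O(n^2m\tau)$ for $n$ workers and $m$ tasks, and the proof distinguishes sixteen cases.

We show that, for the algorithm as printed, the theorem is false for every $\tau\ge2$. We then prove the same optimality guarantee for a simpler algorithm, which runs in time $O(nm\log n)$. The proof is short and has no case analysis. It covers all proficiencies, capacities and attack sizes. As in the original analysis, the budget is at most $m$ assignments, and a task shared by several workers succeeds with probability at most the sum of their individual chances.
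\end{abstract}

\section{Introduction}

Giving all the work to the best worker is a poor plan when that worker can be attacked. Spreading the work limits the damage, but it also places tasks in less capable hands. Hajaj and Vorobeychik~\cite{HV18} model this tradeoff as a Stackelberg game: a defender assigns tasks, and an attacker who sees the assignment disables $\tau$ workers. Their main result, Theorem~1 of~\cite{HV18}, asserts that their Algorithm~1 finds the defender's strategy in a strong Stackelberg equilibrium (SSE) when all tasks are equally valuable.\footnote{All references to the statements and pseudocode of~\cite{HV18} are to its arXiv version.} The argument uses four preliminary propositions and sixteen cases for moving a task between two workers.

That assertion cannot be proved as it stands. The algorithm misses the optimum on an instance with three workers, seven tasks and $\tau=2$, and it fails for each larger $\tau$ as well (Section~\ref{sec:original}). We therefore prove the theorem with a different algorithm, which we call \Sweep. The rest of the claim is kept: the assignment is exactly optimal, for arbitrary proficiencies, capacities and $\tau$. We work under the assumptions of the original analysis, namely a budget no larger than the number of tasks and a union bound for shared tasks (Section~\ref{sec:model}). For $n$ workers and $m$ tasks, the running time drops from $O(n^2m\tau)$ to $O(nm\log n)$.

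The idea is as follows. A standard threshold formula for the attacker's response gives each unit of a worker's capacity a worth, and the defender wants the units of greatest worth. The threshold is unknown. Whatever it is, however, a unit of least worth can be found at the end of one of two fixed lists. An optimal assignment is thus obtained by cutting both lists short, and a single pass tries every way of doing so.

\paragraph{Related Work}
The closest work besides~\cite{HV18} is its precursor~\cite{HV17}, which treats one attacked worker and no capacities. There it is enough to guess the target and its number of tasks, and to fill the other workers greedily. Constantinescu and Wattenhofer~\cite{CW25} solve what amounts to a divisible version of the problem with unit capacities. They use a series of exchange arguments followed by a water-filling sweep; our tasks are indivisible. Schwartz and Tokekar~\cite{ST20} study another variant, in which the agents are identical and the tasks differ in value.

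Our tools come from two classical lines of research. The threshold formula in Proposition~\ref{prop:threshold} is well known; see Ogryczak and Tamir~\cite{OT03}. It also appears, as a dual linear program, in the treatment of heterogeneous tasks in~\cite{HV18}. Bertsimas and Sim~\cite{BS03} and Puerto et al.~\cite{PRT17} use such formulas to reduce robust and $k$-sum problems to a family of ordinary ones, one per threshold. The second line is separable concave allocation, which is solved by choosing the largest marginal gains~\cite{Fox66,IK88}. In addition, our rule of keeping the lowest units is Adams's method of apportionment~\cite{BY82}, with inverse proficiencies as populations.

What we add are the counterexamples and the two-list observation, which removes the need to enumerate thresholds or to solve a subproblem for each. We know of no earlier correction of the theorem. No cited result is needed in our proofs.

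\section{Model}\label{sec:model}

We use the model of~\cite{HV18} with homogeneous tasks. There are $m$ tasks, each worth $1$ to the defender if it is completed. Worker $i\in\{1,\dots,n\}$ has an integer capacity $c_i\ge0$ and succeeds at a task with probability $p_i$, its \emph{proficiency}. We number the workers so that $p_1\ge\dots\ge p_n\ge0$.

The defender chooses a set $W_t$ of workers for each task $t$. Worker $i$ may be used at most $c_i$ times, and $\sum_t|W_t|$ may not exceed an integer budget $B\le m$. We can thus assume $c_i\le B$. The attacker observes the assignment and disables a set $A$ of $\tau$ workers, so as to minimize the expected number of completed tasks. We take $1\le\tau<n$, as the other values are trivial.

A task with a single worker is completed exactly when that worker is unattacked and succeeds. For a task with several workers we assume only that
\begin{equation}\label{eq:union}
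\Pr\{t\text{ is completed}\}\le\sum_{i\in W_t\setminus A}p_i .
\end{equation}
By the union bound, this holds whenever completion requires some unattacked worker to succeed, as under majority voting. The same assumption is implicit in the proof of Proposition~1 of~\cite{HV18}, which takes each worker's marginal contribution to a task to be at most its proficiency.

The game is zero-sum, so the attacker's tie-breaking does not affect the payoffs. Randomizing does not help the defender, because the attacker sees the realized assignment. An optimal SSE commitment is therefore an assignment whose worst-case expected utility is as large as possible.

\section{Homogeneous tasks}\label{sec:main}

We first note that only the number $s_i$ of tasks given to each worker matters. Let
\[
S=\Big\{s\in\mathbb Z^n: 0\le s_i\le c_i,\ \sum_i s_i\le B\Big\},
\qquad
\ud(s)=\min_{|A|=\tau}\sum_{i\notin A}s_ip_i .
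\]

\begin{prop}\label{prop:single}
If $s$ maximizes $\ud$ over $S$, then giving $s_i$ tasks to each worker $i$, with no task shared, is an optimal SSE commitment.
\end{prop}
\begin{proof}
The task counts of any assignment form a vector $r\in S$. Summing~\eqref{eq:union} over the tasks bounds its utility against $A$ by $\sum_{i\notin A}r_ip_i$. Since $B\le m$, every $r\in S$ can be realized with no task shared, and this attains the bound for every $A$.
\end{proof}

We call $s_ip_i$ the \emph{load} of worker $i$. The next step replaces the attacker by a cap on the loads.

\begin{prop}\label{prop:threshold}
For every $s\in S$,
\[
\ud(s)=\max_{\lambda\ge0}\Big(\sum_i\min(s_ip_i,\lambda)-\tau\lambda\Big).
\]
\end{prop}
\begin{proof}
Let $A$ consist of $\tau$ workers with the largest loads, so that $\ud(s)=\sum_{i\notin A}s_ip_i$. Bound $\min(s_ip_i,\lambda)$ by $\lambda$ for $i\in A$ and by $s_ip_i$ for $i\notin A$. This shows that the expression in parentheses is at most $\ud(s)$. All these bounds are tight when $\lambda$ is the smallest load in $A$.
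\end{proof}

We can now describe the algorithm. A \emph{slot} is a pair of integers $(i,k)$ with $1\le i\le n$ and $0\le k<c_i$. It stands for the $(k+1)$st task of worker $i$, so a vector $s\in S$ occupies the slots $X(s)=\{(i,k):0\le k<s_i\}$. We put two total orders on the slots.
\begin{itemize}
\item From \emph{earliest} to \emph{latest}: by $i$, and then by $k$.
\item From \emph{lowest} to \emph{highest}: by the height $kp_i$, with the later slot counting as higher in a tie.
\end{itemize}
\Sweep{} inserts slots in the first order and evicts them according to the second.

\begin{algorithm}[hbt]
\caption{\Sweep}
\begin{flushleft}
\textbf{input:} Proficiencies $p$, capacities $c$, budget $B$, attack size $\tau$\\
\textbf{return:} Optimal task counts $s^*$
\end{flushleft}
\begin{algorithmic}[1]
\State $X\gets\emptyset$, $s^*\gets(0,\dots,0)$
\For{each slot $y$, from earliest to latest}
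  \State add $y$ to $X$
  \If{$|X|>B$} remove the highest slot from $X$
  \EndIf
  \State let $s$ count the slots of each worker in $X$
  \If{$\ud(s)>\ud(s^*)$} $s^*\gets s$
  \EndIf
\EndFor
\State \Return $s^*$
\end{algorithmic}
\end{algorithm}

After the round of $y$, the set $X$ consists of the $B$ lowest slots among those no later than $y$, or of all of them if there are fewer than $B$. Both orders rank the slots of any one worker by $k$, so at the end of each round $s\in S$ and $X=X(s)$.

\begin{theorem}\label{thm:main}
Suppose that tasks are homogeneous, $B\le m$, and~\eqref{eq:union} holds. Then \Sweep{} computes an optimal SSE commitment. It can be implemented with $O(nm\log n)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
We may assume that there is at least one slot. Let $r$ maximize $\ud$ over $S$, and let $\lambda$ attain the maximum in Proposition~\ref{prop:threshold} for $r$. Define the \emph{worth} of a slot as the amount it adds to its worker's capped load:
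\begin{align}
v(i,k)&=\min\big((k+1)p_i,\lambda\big)-\min\big(kp_i,\lambda\big)\label{eq:diff}\\
&=\min\big(p_i,\ \max(\lambda-kp_i,0)\big).\label{eq:min}
\end{align}
Worths are nonnegative. By telescoping~\eqref{eq:diff}, the total worth of $X(s)$ is $v(X(s))=\sum_i\min(s_ip_i,\lambda)$ for every $s\in S$.

In any nonempty set of slots, the first argument of the minimum in~\eqref{eq:min} is smallest at the latest slot, and the second is smallest at the highest slot. Hence \emph{the latest or the highest slot has the least worth in the set}. Start with all the slots, and keep deleting such a slot of least worth until at most $B$ remain. The remaining set $Y$ has the greatest worth among all sets of at most $B$ slots.

Let $y$ be the latest slot of $Y$. Every deleted slot is later than $y$ or higher than all of $Y$. So $Y$ is exactly the set $X(s)$ that \Sweep{} holds after the round of $y$. For this $s$, Proposition~\ref{prop:threshold} gives
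\[
\ud(s)\ \ge\ v(Y)-\tau\lambda\ \ge\ v(X(r))-\tau\lambda\ =\ \ud(r).
\]
Thus $s^*$ maximizes $\ud$, and Proposition~\ref{prop:single} shows that it is an optimal commitment.

For the running time, store $s$ in place of $X$. There are $\sum_ic_i\le nm$ rounds, each changing at most two coordinates. Keep the top slots $(j,s_j-1)$ of the workers with $s_j>0$ in a balanced search tree, ordered from lowest to highest. Keep the loads in a second such tree, with subtree sizes and sums. Updating the trees, finding the highest slot, and summing the $n-\tau$ smallest loads then take $O(\log n)$ operations per round. To avoid copying $s$, record the number of the best round and recover $s^*$ in a second pass.
\end{proof}

The trees serve only to improve the time bound. With $O(\tau)$ plain scans of the workers per round, \Sweep{} already meets the $O(n^2m\tau)$ bound stated in~\cite{HV18}. Note also that the vectors visited do not depend on $\tau$, so one sequence contains an optimal assignment for every attack size.

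\section{The original algorithm}\label{sec:original}

We now show why the algorithm had to be replaced. Algorithm~1 of~\cite{HV18}, which we call HV, takes $B=m$. It builds one candidate for each worker $i$, the \emph{anchor}, and each $s_i\in\{1,\dots,c_i\}$. Put $h=s_ip_i$, and let $R=m-s_i$ be the remaining budget. HV visits the workers $j\ne i$ in increasing order and sets
\[
s_j\gets\min\big(\lfloor h/p_j\rfloor,R,c_j\big),\qquad R\gets R-s_j .
\]
Before moving to the next worker, it returns one task from $s_j$ to $R$ if two tests succeed. The first is
\begin{equation}\label{eq:guard}
j<n\quad\text{and}\quad R+1\le\min\big(\lfloor h/p_{j+1}\rfloor-1,\ c_{j+1}\big).
\end{equation}
The second is that lowering $s_j$ by one costs at most $p_{j+1}$ in utility. Finally, HV keeps the best candidate. Observe that every candidate uses at most $m$ tasks and that no load exceeds the anchor's.

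\begin{prop}\label{prop:counter}
For every $\tau\ge2$ there is a homogeneous instance on which no candidate of HV is optimal.
\end{prop}
\begin{proof}
Take $n=\tau+1$, so that $\ud$ is the smallest load, and let $c_i=B=m$ for all $i$.

For $\tau=2$, let $p=(0.9,0.6,0.5)$ and $m=7$. A utility above $1$ requires $s_1\ge2$, $s_2\ge2$ and $s_3\ge3$. So the unique optimum is $(2,2,3)$, with loads $(1.8,1.2,1.5)$ and utility $1.2$. It could arise only from the anchor $i=1$ with $s_1=2$. In that case HV sets $s_2=3$ and $R=2$, and test~\eqref{eq:guard} fails because $3>\lfloor1.8/0.5\rfloor-1=2$. The candidate is $(2,3,2)$, with utility $1$.

For $\tau\ge3$, let $p=(1,\frac13,\dots,\frac13)$ and $m=n$. Only $(1,\dots,1)$ has positive utility, and it could arise only from the anchor $i=1$ with $s_1=1$. In that case $R=\tau\ge3$ at the start, so HV sets $s_2=3$. Whatever the outcome of the two tests, the candidate has $s_2\ge2$.
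\end{proof}

On the first instance, \Sweep{} holds $(3,4,0)$ after the second worker, and then passes through $(3,3,1)$ and $(2,3,2)$ to the optimum $(2,2,3)$. The second instance shows that HV cannot be repaired by changing its two tests. It also shows that the absence of an improving one-task move does not imply optimality, which is the closing inference in~\cite{HV18}. Indeed, $(m,0,\dots,0)$ and all assignments one move away from it have utility zero.

For $\tau=1$ and distinct positive proficiencies, the best candidate of HV is optimal, by the argument of~\cite{HV17}. The anchor is then a best target, so lowering $s_j$ costs $p_j>p_{j+1}$ and the second test never succeeds. Take as anchor a most loaded worker of a nonzero optimum, with its number of tasks. Filling the others in order of proficiency maximizes $\sum_{j\ne i}s_jp_j$ subject to the budget and the bounds $s_j\le\min(\lfloor h/p_j\rfloor,c_j)$, and that optimum satisfies these constraints.

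\section{Conclusion}

The algorithm of~\cite{HV18} for homogeneous tasks can miss the optimum once two or more workers are attacked. Under the same assumptions, $B\le m$ and~\eqref{eq:union}, the guarantee claimed for it holds for a single pass that adds slots in order of proficiency and evicts the highest one when over budget. The reason is formula~\eqref{eq:min}: the worth of a slot is the smaller of two quantities, each monotone along an order that is known in advance. Like the original bound, our running time is pseudo-polynomial when $m$ is written in binary.

\end{document}
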